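# Boltzmann Q-Learning in Two-Player Games Can Need Tower-Small Exploration Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the common exploration rate $T$ of two Boltzmann $Q$-learners must be before their rest points are close to the $T\to0$ limit. For every odd $N\ge7$ we construct a degenerate game with $N$ actions in total and rewards in $\{-1,0,1,2\}$, whose rest points all converge to one Nash equilibrium. Their distance from it is asymptotic to $\ln2$ divided by the $(N-6)$-fold iterated logarithm of $1/T$. It exceeds $1/4$ as long as $1/T$ is below a tower of $N-6$ exponentials. Conversely, in any two-player game with $N$ actions in total, each branch of rest points eventually converges at least as fast as some negative power of the $(N-2)$-fold iterated logarithm. In games larger by a constant factor, the slow convergence occurs even though continuous-time learning is globally stable at every $T$. In a variant of those games, a second rest point first appears at a tower-small exploration rate.

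## I. Introduction

A reinforcement learner has to try actions that currently look inferior. In $Q$-learning [1] with Boltzmann action selection, a temperature $T$ sets how often this happens. When two such agents play a game, their strategies follow replicator equations with an entropic term [2,3]. The interior rest points are the logit quantal response equilibria of McKelvey and Palfrey [4], and their limits as $T\to0$ are Nash equilibria (NE). Lowering $T$ gradually is therefore a standard way to select an equilibrium and to compute it [4,5].

Kianercy and Galstyan [6] classified these rest points in two-action games. They showed that the number of rest points changes at critical exploration rates, and described what remains when exploration vanishes. Later work has studied equilibrium selection through such bifurcations [7], global convergence in weighted zero-sum games [8], and thresholds that guarantee a unique rest point [9]. It leaves open a quantitative question raised by the picture in [6]. In a game with a few more actions and small integer rewards, how far down can a critical rate lie, and when does the small-exploration regime begin?

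Related results suggest moderate answers. The graph of the logit correspondence approximates the Nash graph uniformly [10], although this comparison allows the rewards to move. Entropy-penalized linear programs converge exponentially fast in $1/T$ [11,12]. The closest lower bounds we know are doubly exponential, and concern approximate equilibria of three-player games [13] and small probabilities in concurrent reachability games [14].

Here we show that no fixed number of exponentials is enough, even with two players. Write
$$\ell_0(\beta)=\beta,\quad \ell_{j+1}=\ln\ell_j,\qquad E_0=1,\quad E_{j+1}=e^{E_j}.$$
For each $k\ge1$ we give a $(k+3)\times(k+2)$ game whose rest points approach their common limit at the rate $\ln2/\ell_{2k-1}(1/T)$. They stay more than $1/4$ away from it whenever $T>1/E_{2k-1}$. For the $6\times5$ member of the family, this covers every
$$T\ge10^{-10^{10^6}}.$$
The games have tied rewards, which the construction uses. An asymptotic upper bound, valid for all two-player games, shows that the number of logarithms is within four of the largest possible. Two further families, with $O(k)$ actions and bounded integer rewards, show that the slow convergence is compatible with global stability, and that the first bifurcation can occur at $T\le1/E_{2k-1}$.

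Section II sets up the dynamics. Section III analyzes the recursion that produces the logarithms and proves the upper bound, with one algebraic step left to the Appendix. Section IV presents the three families of games, and Section V discusses the scope of the results.

## II. Dynamics of Q-Learning

### A. Two-agent learning

Agents $X$ and $Y$ have $m$ and $n$ actions. If they choose $i$ and $j$, they receive $a_{ij}$ and $b_{ji}$. Throughout, they have the same learning rate and the same exploration rate $T=1/\beta$.

Let $u,v$ be their vectors of $Q$-values divided by $T$. Their strategies are $x=\sigma(u)$ and $y=\sigma(v)$, where $\sigma(u)_i=e^{u_i}/\sum_le^{u_l}$. In suitable time units, the continuous-time dynamics of [6] is
$$\dot u=\beta Ay-u,\qquad \dot v=\beta Bx-v.\tag{1}$$
We identify its rest points with the solutions of
$$x=\sigma(\beta Ay),\qquad y=\sigma(\beta Bx).\tag{2}$$
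These exist for every $T>0$, and their limit points as $T\to0$ are NE [4].

We call a rest point *globally stable* if it is asymptotically stable and attracts every solution of (1). Distances between strategy profiles are measured in the maximum norm. We write $f\sim g$ when $f/g\to1$, and $[\,\cdot\,]$ for the indicator of a condition.

### B. Driven zero-sum games converge

Some of our games consist of stages, each driven by the earlier ones. The next lemma handles a single stage. Its proof uses the Lyapunov function of Leonardos, Piliouras and Spendlove [8].

**Lemma 1.** *Let $M$ be a real matrix, let $\kappa>0$, and let $f(t),g(t)$ be continuous and converge as $t\to\infty$. Consider*
$$\dot u=M\sigma(v)+f(t)-u,\qquad \dot v=-\kappa M^{\mathsf T}\sigma(u)+g(t)-v.\tag{3}$$
*The system with $f,g$ replaced by their limits has exactly one rest point, and all eigenvalues of its Jacobian there have real part $-1$. Every solution of (3) converges to this point.*

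*Proof.* Brouwer's theorem gives a rest point $(u^*,v^*)$ of the limit system, with strategies $x^*,y^*$. Put
$$V=\kappa\,\mathrm{KL}(x^*\|x)+\mathrm{KL}(y^*\|y),$$
where KL is relative entropy. Since $\frac{d}{dt}\mathrm{KL}(x^*\|x)=(x-x^*)\cdot\dot u$, the terms containing $M$ cancel, and
$$\dot V=-\kappa(x-x^*)\cdot(u-u^*)-(y-y^*)\cdot(v-v^*)+o(1).$$
Now $(x-x^*)\cdot(u-u^*)=\mathrm{KL}(x\|x^*)+\mathrm{KL}(x^*\|x)$, and similarly for $y$. Hence $\dot V\le-V+o(1)$, so $V\to0$. The strategies converge, and by (3) so do $u,v$. Applying this to constant solutions of the limit system gives uniqueness.

The Jacobian is $-I+J$, where
$$J=\begin{pmatrix}0&M\Sigma_y\\-\kappa M^{\mathsf T}\Sigma_x&0\end{pmatrix},\qquad \Sigma_x=\operatorname{diag}(x^*)-x^*x^{*\mathsf T},$$
and $\Sigma_y$ is defined likewise. The matrix $J^2$ is block diagonal, and each block is $-\kappa$ times a product of two positive semidefinite matrices. Its eigenvalues are therefore real and nonpositive, so those of $J$ have real part zero. ∎

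## III. Analysis of Rest Points at Small Exploration Rates

### A. A chain of exponentials

Consider a *number game* in which $X$ names $i\in\{1,\dots,k+1\}$, $Y$ names $j\in\{0,\dots,k\}$, and $Y$ pays $X$ one unit if $i\le j$. Equation (2) gives $x_i/x_{i+1}=e^{\beta y_i}$ and $y_{j-1}/y_j=e^{\beta x_j}$. Put $L=2k$ and interleave the rescaled probabilities,
$$(z_0,z_1,z_2,\dots,z_L,z_{L+1})=\beta\,(y_0,x_1,y_1,\dots,y_k,x_{k+1}).\tag{4}$$
The two sets of equations become one recursion,
$$z_{j-1}=z_{j+1}e^{z_j},\qquad 1\le j\le L.\tag{5}$$

Our games will add a feedback that holds the last term near a constant while the first term grows like $\beta$. Each intermediate term is then forced to be roughly the logarithm of its predecessor.

**Lemma 2.** *Fix $k\ge1$. Let positive numbers $z_0,\dots,z_{L+1}$ satisfy (5), with $z_0\ge\beta/(k+2)$ and $z_0+z_L\le\beta$.*

*(a) If $z_L\ge1$, then $\beta\ge2$ and $z_1+z_3+\dots+z_{L-1}\le\ln\beta\le\beta/e$.*

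*(b) If $z_L\ge1$ and $z_{L+1}\ge1/e$, then $\beta\ge E_{L-1}$.*

*(c) If $\beta\to\infty$ while $z_{L+1}$ stays bounded, then $z_L\to\infty$. If moreover $z_{L+1}\to\ln2$, then*
$$z_j\sim\ell_j(\beta)\quad(1\le j\le L),\qquad e^{-z_L}\sim\frac{\ln2}{\ell_{L-1}(\beta)}.$$

*Proof.* (a) Multiplying the equations (5) with odd $j$ gives
$$z_0=z_L\exp(z_1+z_3+\dots+z_{L-1}).$$
Both claims follow from this identity and $z_0+z_L\le\beta$.

(b) We have $z_{L-1}=z_{L+1}e^{z_L}\ge1$. Since $z_{j-1}\ge z_{j+1}$, all of $z_0,\dots,z_L$ are at least $1$. Thus $z_{j-1}\ge e^{z_j}$ for $1\le j\le L-1$, and $\beta\ge z_0\ge E_{L-1}$.

(c) If $z_L$ were bounded along a sequence $\beta\to\infty$, then (5) would bound $z_0$ along it. This contradicts $z_0\ge\beta/(k+2)$, so $z_L\to\infty$.

Now let $z_{L+1}\to\ln2$. Then $\ln z_{L-1}\sim z_L$. Suppose, for some $1\le j\le L-1$, that $z_{j+1}\to\infty$ and $\ln z_j\sim z_{j+1}$. Then $z_j\to\infty$ and $\ln z_{j+1}=o(z_j)$, so
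$$\ln z_{j-1}=z_j+\ln z_{j+1}\sim z_j.$$
By downward induction, $z_j\sim\ln z_{j-1}$ for $1\le j\le L$. Starting from $\ln z_0\sim\ln\beta$ and taking logarithms repeatedly gives $z_j\sim\ell_j(\beta)$. Finally, $e^{-z_L}=z_{L+1}/z_{L-1}$. ∎

### B. General case

The chain gains one logarithm for each action. Up to an additive constant, no game does better.

**Theorem 1.** *For every $m\times n$ game with real rewards and $m,n\ge2$, there are constants $T_0,\gamma>0$, depending on the game, with the following property. For $T<T_0$ the rest points form finitely many continuous branches. Each branch converges to a NE $(x^*,y^*)$ as $T\to0$, and*
$$\|(x,y)-(x^*,y^*)\|\le\ell_{m+n-2}(1/T)^{-\gamma}\qquad(T<T_0).$$

We use Wilkie's theorem that the real field with exponentiation is o-minimal [15]. That is, every subset of the line definable from arithmetic, order, real constants and $\exp$ is a finite union of points and intervals. We need three standard consequences of cell decomposition [16]:

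1. An infinite definable set contains an injective definable curve parametrized by $(0,\infty)$.
2. A definable family of finite sets indexed by $\beta$ consists, for large $\beta$, of finitely many continuous definable branches.
3. The germs at $+\infty$ of definable functions form an ordered field $\mathcal H$, closed under differentiation. Every germ is eventually monotone, and so has a limit in $[-\infty,\infty]$.

The counting of growth rates below adapts Rosenlicht's argument for Hardy fields of finite rank [17].

*Proof.* Put $D=m+n-2$, and let $\rho_1,\dots,\rho_D$ be the ratios $x_i/x_1$ and $y_j/y_1$ with $i,j\ge2$. The Appendix shows that (2) has finitely many solutions for each $\beta$. They therefore form finitely many definable branches, each of which converges. The Appendix also shows that along any such branch the field
$$K=\mathbb R(\beta,\rho_1,\dots,\rho_D)\subset\mathcal H$$
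is closed under $'=d/d\beta$. Its transcendence degree over $\mathbb R$ is at most $D+1$.

Let $\delta$ be the distance from the branch to its limit. Eventually $\delta$ equals one fixed expression $\pm(x_i-x_i^*)$ or $\pm(y_j-y_j^*)$, so $\delta\in K$. We may assume $\delta\ne0$, and set $F=-\ln\delta$. Then $F\to\infty$, and $F'=-\delta'/\delta$ is a positive element of $K$.

If $F/\ell_{D+1}$ has a positive or infinite limit, the claimed bound follows. Suppose instead that
$$F=o(\ell_{D+1}).\tag{6}$$
We construct positive elements $g_0,\dots,g_D$ of $K$ with $\ln g_j\sim\ell_{j+1}$. Take $g_0=\beta$. Given $g_j$ with $j<D$, put $\tau=\ln g_j$ and
$$g_{j+1}=\frac{\tau'}{F'}=\frac{g_j'}{g_jF'}\in K.$$

By (6), $F/\ln\tau\to0$. The ratio of the derivatives of $F$ and $\ln\tau$ is $\tau/g_{j+1}$. It has a limit, which must be $0$ by l'Hôpital's rule. Hence $g_{j+1}>\tau$ eventually.

On the other hand, fix $\varepsilon>0$. If $g_{j+1}\ge\tau^{1+\varepsilon}$ eventually, then $F'\le\tau'\tau^{-1-\varepsilon}$, and integration shows that $F$ is bounded. This is false. Since $\mathcal H$ is ordered, $g_{j+1}<\tau^{1+\varepsilon}$ eventually. Thus $\ln g_{j+1}\sim\ln\tau\sim\ell_{j+2}$, as required.

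The logarithms of the $D+2$ elements $g_0,\dots,g_D,1/\delta$ all tend to infinity, and each is negligible compared with the one before. The ratio of two distinct monomials in these elements therefore tends to $0$ or $\infty$. Every nonzero real polynomial in them has a dominant term and cannot vanish. They are algebraically independent, which contradicts the bound on the transcendence degree.

So (6) is impossible. There are finitely many branches, and we can choose $\gamma$ and $T_0$ to serve all of them. ∎

## IV. Examples

### A. Slow approach to the limit

The game $G_k$ extends the number game by two actions $h,h'$ for $X$ and one action $*$ for $Y$. The following rewards are added to those of the number game, and all unspecified rewards are zero:

- Every number of $X$ earns $2$ against $*$ and $-1$ against $0$.
- The action $*$ earns $-1$ against the number $k+1$.
- The action $h'$ earns $-1$ against the number $k$.

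The first two rules supply the feedback. The third makes the end of the chain visible in the choice between $h$ and $h'$. Table I shows the case $k=3$.

| | $*$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|
| $1$ | 2, 0 | −1, 0 | 1, −1 | 1, −1 | 1, −1 |
| $2$ | 2, 0 | −1, 0 | 0, 0 | 1, −1 | 1, −1 |
| $3$ | 2, 0 | −1, 0 | 0, 0 | 0, 0 | 1, −1 |
| $4$ | 2, −1 | −1, 0 | 0, 0 | 0, 0 | 0, 0 |
| $h$ | 0, 0 | 0, 0 | 0, 0 | 0, 0 | 0, 0 |
| $h'$ | 0, 0 | 0, 0 | 0, 0 | 0, 0 | −1, 0 |

*Table I. The game $G_3$. Each cell lists the rewards of $X$ (rows) and $Y$ (columns).*

**Theorem 2.** *Let $k\ge1$. As $T\to0$, all rest points of the $(k+3)\times(k+2)$ game $G_k$ converge to the NE with $x^*_h=1$, $y^*_0=2/3$ and $y^*_*=1/3$. For any choice of a rest point at each $T$, the distance $\delta(T)$ to this limit satisfies*
$$\delta(T)>\frac14\quad\text{for all }T>\frac1{E_{2k-1}},\qquad \delta(T)\sim\frac{\ln2}{\ell_{2k-1}(1/T)}\quad\text{as }T\to0.\tag{7}$$

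Here $2k-1=m+n-6$, compared with $m+n-2$ in Theorem 1.

*Proof.* Define $z_j$ by (4), and write $c=z_{L+1}=\beta x_{k+1}$. The added rewards do not change the comparison between two numbers, so (5) still holds. The remaining rest point equations are
$$\frac{y_*}{y_0}=e^{-c},\qquad \ln\frac{x_{k+1}}{x_h}=\beta y_0(2e^{-c}-1),\qquad \frac{x_{h'}}{x_h}=e^{-z_L}.\tag{8}$$
In particular $y_0$ is the largest of the $k+2$ probabilities of $Y$, and Lemma 2 applies.

We first show that
$$z_L\ge1\quad\Longrightarrow\quad c>1/e.\tag{9}$$
This is clear if $c>\ln2$. Otherwise (8) gives $x_{k+1}\ge x_h\ge x_{h'}$. By Lemma 2(a), these three probabilities sum to at least $1-1/e$, and $\beta\ge2$. Hence $c\ge\frac23(1-1/e)>1/e$.

Now let $\beta<E_{2k-1}$. By (9) and Lemma 2(b), we have $z_L<1$. Then $x_{h'}>x_h/e$, so $x_h<e/(1+e)<3/4$. This is the first part of (7).

Next let $\beta\to\infty$. If $c\ge\ln4$, the middle equation of (8) gives $c\le\beta e^{-\beta/(2k+4)}$, which is impossible for large $\beta$. Thus $c$ is bounded, and $z_L\to\infty$ by Lemma 2(c). Lemma 2(a) and (8) then give
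$$x_1+\dots+x_{k+1}=O(\ln\beta/\beta),\qquad x_{h'}\to0,\qquad x_h\to1.$$

By (9), $c$ is also bounded away from zero, so $\ln(x_{k+1}/x_h)=O(\ln\beta)$. The middle equation of (8) now yields
$$c=\ln2+O(\ln\beta/\beta).$$
The second part of Lemma 2(c) applies. It shows that $y_1,\dots,y_k$ are $O(\ln\beta/\beta)$, and therefore $\|y-y^*\|=O(\ln\beta/\beta)$. It also gives
$$x_{h'}\sim e^{-z_L}\sim\frac{\ln2}{\ell_{2k-1}(\beta)}.$$
This term dominates $\ln\beta/\beta$, which proves the second part of (7). ∎

For $G_3$ the threshold is $1/E_5$. Since $E_3>3.8\times10^6$, we have $E_5>10^{10^{10^6}}$, the figure quoted in the Introduction.

The slow drift can also be made to affect rewards. Give $Y$ an extra unit whenever $X$ plays $h$. The strategies evolve as before, and the expected reward of $Y$ now converges at the rate in (7).

### B. A globally stable version

Theorem 2 makes no claim about stability. To obtain global stability, we let each agent make several simultaneous choices, which separates the feedback from the chain.

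In the game $G_k'$, an action of $X$ is a triple $(\mu,i,r)$ and an action of $Y$ is a pair $(\nu,j)$. Here $\mu,\nu,r\in\{0,1\}$, and $i,j$ range as in the number game. The rewards are
$$\begin{aligned}X:&\quad \mu(2-3\nu)\;+\;\big([i\le j]+[i\le k](2-3\nu)\big)\;-\;r\,[j=k],\\ Y:&\quad \mu\nu\;-\;[i\le j].\end{aligned}\tag{10}$$

**Theorem 3.** *For $k\ge1$, the game $G_k'$ has size $4(k+1)\times2(k+1)$ and integer rewards of absolute value at most $5$. At every $T>0$ it has a single rest point, which is globally stable. This rest point converges to a NE as $T\to0$, and its distance from the limit satisfies (7).*

*Proof.* Each agent's reward is a sum of terms that involve only one of that agent's own choices. Equation (1) therefore gives
$$u_{\mu ir}(t)=u^{(1)}_\mu(t)+u^{(2)}_i(t)+u^{(3)}_r(t)+e^{-t}u_{\mu ir}(0),$$
where each $u^{(l)}$ starts at zero and is driven by the corresponding term of (10). Up to an error $O(e^{-t})$, the strategy of $X$ is the product of the three distributions $\sigma(u^{(l)})$. The same holds for $Y$ with two factors. At a rest point the factorization is exact.

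Let $p,q$ be the probabilities of $\mu=1$ and $\nu=1$, and let $x_i,y_j$ now denote the marginal probabilities of the numbers.

*Stability.* The first stage, $(\mu,\nu)$, has the form (3) with $M_{\mu\nu}=-3\beta\mu\nu$ and $\kappa=1/3$. By Lemma 1 it converges to a limit independent of the initial condition.

The second stage, $(i,j)$, has the form (3) with $M_{ij}=\beta[i\le j]$ and $\kappa=1$. Its inputs are $f_i(t)=\beta[i\le k](2-3q(t))+o(1)$ and $g(t)=o(1)$. It too converges to a unique limit.

In the third stage, $w=u^{(3)}_1-u^{(3)}_0$ obeys $\dot w=-\beta y_k-w$, and converges as well. Thus every solution tends to the same rest point.

The additively decomposed vectors form an invariant subspace, and the Jacobian has eigenvalue $-1$ transverse to it. Adding a constant to all $Q$-values of one agent also gives eigenvalue $-1$. Modulo these constants, the Jacobian on the subspace is block triangular, with one block for each stage. By Lemma 1 and the equation for $w$, all eigenvalues have real part $-1$. The rest point is therefore globally stable.

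*Location of the rest point.* Put $c=\beta p$. The first stage satisfies
$$\ln\frac p{1-p}=\beta(2-3q),\qquad \ln\frac q{1-q}=c.\tag{11}$$
If $c\ge\ln5$, then $q\ge5/6$, so $c\le\beta e^{-\beta/2}\le2/e$, a contradiction. If $\beta\ge2$ and $c\le\ln2$, then $q\le2/3$, so $p\ge1/2$ and $c\ge1$, again a contradiction. Hence
$$c<\ln5\quad\text{for all }\beta,\qquad c>\ln2\quad\text{for }\beta\ge2.\tag{12}$$
As $\beta\to\infty$, it follows that $\ln\frac p{1-p}=O(\ln\beta)$. By (11), $q=2/3+O(\ln\beta/\beta)$ and $c\to\ln2$.

In the second stage, define $z_0,\dots,z_L$ by (4). By (11), the term $[i\le k](2-3\nu)$ multiplies the ratio $x_k/x_{k+1}$ by $p/(1-p)$. So (5) holds if we set
$$z_{L+1}=\frac{c\,x_{k+1}}{1-p}.$$
Again $y_0$ is the largest of the $y_j$, and Lemma 2 applies. In the third stage, the probability of $r=1$ is $1/(1+e^{z_L})$.

Suppose $z_L\ge1$. Lemma 2(a) and (12) give $z_{L+1}\ge(1-1/e)\ln2>1/e$, so $\beta\ge E_{2k-1}$ by Lemma 2(b). Consequently
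$$z_L<1\quad\text{whenever }T>1/E_{2k-1}.\tag{13}$$
In this range $r=0$ has probability less than $3/4$.

As $\beta\to\infty$, (12) shows that $p=O(1/\beta)$ and that $z_{L+1}$ is bounded. So $z_L\to\infty$, and Lemma 2(a) gives $x_{k+1}=1-O(\ln\beta/\beta)$. Thus $z_{L+1}\to\ln2$, and the second part of Lemma 2(c) applies.

In the limit, $X$ plays $(0,k+1,0)$, while $Y$ plays $j=0$ with $q=2/3$. The probability of $r=1$ is asymptotic to $\ln2/\ell_{2k-1}(\beta)$, and all other marginals are within $O(\ln\beta/\beta)$ of their limits. Together with (13), this proves (7). ∎

### C. A tower-small critical exploration rate

Finally, we replace the third stage by a two-action coordination game of the kind analyzed in [6]. To define $G_k''$, give $Y$ a further choice $s\in\{0,1\}$. In (10), replace the term $-r[j=k]$ by $[r=s][j=k]$, and add $\mu[r=s]$ to the reward of $Y$.

**Theorem 4.** *For $k\ge1$, the game $G_k''$ has size $4(k+1)\times4(k+1)$ and integer rewards of absolute value at most $6$.*

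*(i) For every $T>1/E_{2k-1}$ it has a single rest point, which is globally stable.*

*(ii) For all sufficiently small $T$ it has exactly three rest points. One is unstable and two are asymptotically stable. At the two stable ones, the strategies of $X$ converge to different pure actions as $T\to0$.*

*In particular, the supremum $T_c$ of the exploration rates with more than one rest point satisfies $0<T_c\le1/E_{2k-1}$.*

*Proof.* The decomposition in the proof of Theorem 3 still holds, and the first two stages are unchanged. Let $z_L$ and $c=\beta p$ denote their rest values. The third-stage log-odds $w$ of $r$ and $\tilde w$ of $s$ obey
$$\dot w=z_L\tanh(\tilde w/2)-w+o(1),\qquad \dot{\tilde w}=c\tanh(w/2)-\tilde w+o(1).$$
Rest points correspond to the fixed points of
$$\phi(w)=z_L\tanh\!\Big(\frac c2\tanh\frac w2\Big).$$
As in the stability analysis of [6], the third block of the Jacobian has eigenvalues $-1\pm\sqrt{\phi'(w)}$.

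For $T>1/E_{2k-1}$, Eqs. (12) and (13) give $\phi'(0)=cz_L/4<1$. Both $w$ and $\tilde w$ are bounded, and $|\tanh a|\le|a|$ yields
$$\limsup_{t\to\infty}|w|\le\frac{z_L}2\limsup_{t\to\infty}|\tilde w|\le\frac{cz_L}4\limsup_{t\to\infty}|w|.$$
Hence $w,\tilde w\to0$ from every initial condition. All eigenvalues have negative real part, which proves (i).

As $T\to0$ we have $c\to\ln2$ and $z_L\to\infty$, so eventually $\phi'(0)>1$. The function $\phi$ is odd, increasing, bounded, and strictly concave on $(0,\infty)$. It therefore has exactly three fixed points, $0$ and $\pm w_+$, with $\phi'(\pm w_+)<1$. The middle rest point is unstable and the other two are asymptotically stable.

For any fixed $w_0>0$ we eventually have $\phi(w_0)>w_0$, and hence $w_+>w_0$. So $w_+\to\infty$, and the two limiting actions of $X$ are $(0,k+1,1)$ and $(0,k+1,0)$. ∎

## V. Discussion

One part of the picture in [6] extends to all two-player games: at a common exploration rate, the rest points eventually lie on finitely many branches that converge to Nash equilibria. A quantitative version of it fails, even for rewards in $\{-1,0,1,2\}$. With at most $N$ actions in total, the worst-case rate involves $N-O(1)$ nested logarithms. In addition, a game with bounded integer rewards can be globally stable at every exploration rate accessible to an ordinary simulation, and still be bistable at all sufficiently small rates.

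These bounds concern which equilibrium is selected. At any rest point, neither agent can gain more than $T\ln\max(m,n)$ by deviating. A path-following method that stops when this gain is small will return a good approximate equilibrium. In $G_k$, that point is more than $1/4$ away from the limiting logit equilibrium unless $T$ is tower-small.

The exact ties in our games are essential. A branch converging to a regular NE does so at rate $O(T)$, by the implicit function theorem. The results are thus worst-case statements and do not describe generic real rewards.

Two questions remain. The first is to close the gap of four logarithms between Theorems 1 and 2. The second is whether, for bounded integer rewards, the number of rest points is constant once $1/T$ exceeds a tower of height $O(N)$. Theorem 4 shows that a height linear in $N$ is necessary, but our proof of Theorem 1 gives no estimate of $T_0$.

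## Appendix: The Field Generated by a Branch of Rest Points

Here we prove the two facts used in Theorem 1. Both follow from the one-derivation case of a theorem of Ax [18, Theorem 3]:

> Let $\mathcal F$ be a field of characteristic zero with a derivation $\partial$ and field of constants $C$. Let $w_1,\dots,w_d\in\mathcal F$, with $d\ge1$, be linearly independent over $\mathbb Q$ modulo $C$. If nonzero $\rho_1,\dots,\rho_d\in\mathcal F$ satisfy $\partial\rho_i=\rho_i\,\partial w_i$, then $C(w_1,\dots,w_d,\rho_1,\dots,\rho_d)$ has transcendence degree at least $d+1$ over $C$.

The strategies are rational functions of the ratios $\rho=(\rho_1,\dots,\rho_D)$. Equation (2) can therefore be written as
$$\ln\rho_i=w_i,\qquad w_i=\beta R_i(\rho),\qquad 1\le i\le D,\tag{A1}$$
where each $R_i$ is a rational function with real coefficients.

**Lemma 3.** *Let $\mathcal F\supset\mathbb R$ be a field containing $\beta$ and nonzero elements $\rho_1,\dots,\rho_D$ at which the $R_i$ are defined. Put $w_i=\beta R_i(\rho)$. If a derivation $\partial$ of $\mathcal F$ vanishes on $\mathbb R(\beta)$ and satisfies $\partial\rho_i=\rho_i\,\partial w_i$ for all $i$, then $\partial\rho_i=0$ for all $i$.*

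*Proof.* Otherwise some $w_i$ lies outside the field of constants $C$. After renumbering, let $w_1,\dots,w_d$ be a maximal subfamily that is linearly independent over $\mathbb Q$ modulo $C$. Then $d\ge1$.

For each $i>d$ there are integers $n_0\ne0,n_1,\dots,n_d$ with $n_0w_i-\sum_{j\le d}n_jw_j\in C$. The element $\rho_i^{n_0}/\prod_{j\le d}\rho_j^{n_j}$ then has zero derivative and lies in $C$. Thus every $\rho_i$ is algebraic over $C(\rho_1,\dots,\rho_d)$. Since $\mathbb R(\beta)\subset C$, so is every $w_i$. The transcendence degree in Ax's theorem is then at most $d$, a contradiction. ∎

*Finiteness at fixed $\beta$.* If (A1) had infinitely many solutions for some real $\beta$, they would contain an injective definable curve. Apply Lemma 3 to the germs of its coordinates in $\mathcal H$, with $\partial$ the derivative along the curve. All coordinates are eventually constant, which contradicts injectivity.

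*Closure under differentiation.* Let $K=\mathbb R(\beta,\rho)\subset\mathcal H$ be the field of a branch, and let $\Omega$ be the finite-dimensional $K$-vector space of Kähler differentials of $K$ over $\mathbb R$. For any $K$-vector space $W$, the $\mathbb R$-linear derivations $K\to W$ correspond to the $K$-linear maps $\Omega\to W$.

Put $\omega_i=d\rho_i-\rho_i\,dw_i$. A linear functional on $\Omega$ that annihilates $d\beta,\omega_1,\dots,\omega_D$ defines a derivation of $K$, and this derivation is zero by Lemma 3. These differentials therefore span $\Omega$.

The derivation $d/d\beta:K\to\mathcal H$ corresponds to a $K$-linear map $\Omega\to\mathcal H$. This map sends $d\beta$ to $1$, and by (A1) it sends each $\omega_i$ to $0$. Its image lies in $K$, so $f'\in K$ for every $f\in K$.

## References

[1] C. Watkins and P. Dayan, Q-learning, *Machine Learning* **8**, 279 (1992).

[2] Y. Sato and J. P. Crutchfield, Coupled replicator equations for the dynamics of learning in multiagent systems, *Phys. Rev. E* **67**, 015206 (2003).

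[3] K. Tuyls, K. Verbeeck and T. Lenaerts, A selection-mutation model for Q-learning in multi-agent systems, *Proc. AAMAS* (2003).

[4] R. D. McKelvey and T. R. Palfrey, Quantal response equilibria for normal form games, *Games Econ. Behav.* **10**, 6 (1995).

[5] T. L. Turocy, A dynamic homotopy interpretation of the logistic quantal response equilibrium correspondence, *Games Econ. Behav.* **51**, 243 (2005).

[6] A. Kianercy and A. Galstyan, Dynamics of Boltzmann Q-learning in two-player two-action games, *Phys. Rev. E* **85**, 041145 (2012); arXiv:1109.1528.

[7] S. Leonardos and G. Piliouras, Exploration-exploitation in multi-agent learning: catastrophe theory meets game theory, *Artif. Intell.* **304**, 103653 (2022).

[8] S. Leonardos, G. Piliouras and K. Spendlove, Exploration-exploitation in multi-agent competition: convergence with bounded rationality, arXiv:2106.12928 (2021).

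[9] T. Wang, Sharp spectral thresholds for logit fixed points, arXiv:2605.15651 (2026).

[10] E. Solan and O. N. Solan, Logit equilibrium as an approximation of Nash equilibrium, arXiv:1912.07540 (2019).

[11] R. Cominetti and J. San Martín, Asymptotic analysis of the exponential penalty trajectory in linear programming, *Math. Program.* **67**, 169 (1994).

[12] J. Weed, An explicit analysis of the entropic penalty in linear programming, *Proc. COLT* (2018).

[13] K. Etessami and M. Yannakakis, On the complexity of Nash equilibria and other fixed points, *SIAM J. Comput.* **39**, 2531 (2010).

[14] K. A. Hansen, M. Koucký and P. B. Miltersen, Winning concurrent reachability games requires doubly-exponential patience, *Proc. LICS* (2009).

[15] A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.* **9**, 1051 (1996).

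[16] L. van den Dries, *Tame Topology and O-minimal Structures* (Cambridge University Press, 1998).

[17] M. Rosenlicht, The rank of a Hardy field, *Trans. Amer. Math. Soc.* **280**, 659 (1983).

[18] J. Ax, On Schanuel's conjectures, *Ann. of Math.* **93**, 252 (1971).
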